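# Caching Correlated Contents over Gaussian Broadcast Channels: A Converse for Arbitrary Placement, and the Exact Trade-off for Separated Gains or Two Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server delivers correlated files over a Gaussian broadcast channel (BC) to users with caches of equal size, and the least transmit power that serves every demand is sought. Each subset of files shares an independent subfile whose rate depends only on the size of the subset. Yang, Hassanzadeh, Gündüz and Erkip bounded this power from below under uncoded placement, and left open a tight bound without that restriction. An explicit lower bound is derived here for arbitrary placement. It is never smaller than theirs. A coded placement scheme attains it, for any numbers of files and users, at all cache sizes if the channel gains satisfy an explicit separation condition, and at all sufficiently small cache sizes if the gains are distinct. For two users, the optimal power is determined for all gains, libraries and cache sizes. The case of three or more users with close gains remains open in general.

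## I. Introduction

Caches filled before the demands are known let a server satisfy several users with one transmission [2]. The optimal use of such caches is hard to determine when they may hold arbitrary functions of the library. For independent files and an error-free shared link, the memory-rate trade-off is known exactly for two users [3], and within a factor of about two in general [4].

Correlation among the files offers further savings. It has been studied for the shared link in [5], [6] and [7]. The model of [5] gives every subset of files a common subfile. When all subfiles are shared by the same number of files, [7] finds the optimal load under uncoded placement in several cases.

For noisy channels and independent files, piggyback coding was introduced in [8]. It was combined with superposition coding in [9], which also gives a converse and optimal cache assignments for small and large memory budgets. For the Gaussian BC, [10] bounds the transmit power, [11] characterizes the high-SNR delivery time within a factor of 2.01, and [12] solves the two-user problem under uncoded placement.

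The closest work is that of Yang, Hassanzadeh, Gündüz and Erkip [1], who consider correlated files and a Gaussian BC together. Their lower bound [1, Theorem 1] assumes uncoded placement, and it vanishes once a cache can hold one file. They also give a coded placement scheme that meets the bound for small caches under a condition on the gains. The optimality of that scheme, and a tight bound for unrestricted placement, are left open there.

This paper proves the following results in the model of [1], with no restriction on the placement.

- Theorem 1 gives an explicit lower bound for all parameters, which is never below that of [1]. If the two weakest users have different gains, it is strictly larger whenever the cache size lies strictly between the sizes of the common-to-all subfile and of the library.
- Theorems 2 and 3 give a scheme and a condition under which it attains the bound. The condition holds at every cache size for sufficiently separated gains, and at small cache sizes for any distinct gains. A partial converse shows that some separation is needed.
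- Theorem 4 gives the optimal power for two users, with no condition on the gains.

Several ingredients come from earlier work. The sequential inequality in Lemma 1 follows [9] and [1]; see also [4, Lemma 2]. Parities that a user resolves with the files of other users were used by Ibrahim, Zewail and Yener [13] for independent files and unequal caches, and a single parity per sublibrary is used in [1]. Piggybacking in every layer is also from [1]. The two-user delivery adapts the subspace approach of [14], and a related two-user problem with independent files and error-free links is studied in [15]. The main new step is to optimize the sequential inequality exactly over all placements of a correlated library (Lemmas 3 and 4).

Section II describes the model and Section III proves the lower bound. Section IV presents the scheme, and Section V treats two users. Numerical results and conclusions follow in Sections VI and VII.

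*Notations:* We write $[k]=\{1,\dots,k\}$, $Z_{[k]}=(Z_1,\dots,Z_k)$, $x^+=\max\{x,0\}$ and $C(x)=\frac12\log(1+x)$, with logarithms to base 2. We set $\binom ab=0$ if $a<b$. Roundings that change rates by $O(1/n)$ are ignored.

## II. System Model

The library $\mathbf W$ consists of independent uniform subfiles $\overline W_{\mathcal S}$, one for each nonempty $\mathcal S\subseteq[N]$. The subfiles with $|\mathcal S|=\ell$ form the sublibrary $L_\ell$ and have $nR_\ell$ bits each. File $W_i$ is the family of subfiles with $i\in\mathcal S$. Define

$$r_k=\sum_{\ell=1}^N\binom{N-k}{\ell-1}R_\ell,\qquad R_{\rm lib}=\sum_{\ell=1}^N\binom N\ell R_\ell. \tag{1}$$

Thus $R=r_1$ is the file rate, and $r_k$ is the rate of a file given $k-1$ other files.

In the placement phase, user $k\in[K]$ stores an arbitrary function $Z_k$ of the library, of at most $nM$ bits. In the delivery phase, the demand vector $\mathbf d\in[N]^K$ is revealed to all parties. The server sends $X\in\mathbb R^n$, a function of $(\mathbf W,\mathbf d)$ with $\|X\|^2\le nP$.

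The gains are known and satisfy $0<h_1^2\le\dots\le h_K^2$. Put $\nu_k=1/h_k^2$. After scaling, user $k$ observes $Y_k=X+G_k$, where $G_k\sim\mathcal N(0,\nu_kI)$, and it estimates $W_{d_k}$ from $(Y_k,Z_k)$.

**Definition 1.** The pair $(M,P)$ is achievable if, along a sequence of codes with $n\to\infty$, the error probability vanishes for every user and every demand vector. The infimum of the achievable $P$ is $P^*(M)$.

Let $J=\min\{N,K\}$, $w_k=\nu_k-\nu_{k+1}$ for $k<J$, and $w_J=\nu_J$. The power that superposition coding needs for rates $\boldsymbol\rho=(\rho_1,\dots,\rho_J)$ is

$$Q(\boldsymbol\rho)=\sum_{k=1}^J\nu_k(4^{\rho_k}-1)\,4^{\rho_1+\dots+\rho_{k-1}}=\sum_{k=1}^Jw_k\big(4^{\rho_1+\dots+\rho_k}-1\big). \tag{2}$$

The second form shows that $Q$ is convex, and nondecreasing in each partial sum of $\boldsymbol\rho$. Both properties are strict if $h_1^2<\dots<h_J^2$. The bound of [1, Theorem 1] for uncoded placement is

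$$P_{LB}(M)=Q\big((r_1-M)^+,\dots,(r_J-M)^+\big).$$

Both of our schemes use the following standard form of superposition coding with side information [8], [9], [16].

**Proposition 1.** Let $V_1,\dots,V_m$ be functions of the library, and let $T_1\ge\dots\ge T_{m+1}=0$. Suppose that for every user $k$ and every $j\le\min\{k,m\}$, at most $2^{n\gamma_{k,j}}$ values of $V_j$ are consistent with any given $(Z_k,V_1,\dots,V_{j-1})$, where

$$\gamma_{k,j}\le\frac12\log\frac{\nu_k+T_j}{\nu_k+T_{j+1}}. \tag{3}$$

Then, with any power above $T_1$, each user $k$ can reliably decode $V_1,\dots,V_{\min\{k,m\}}$.

*Proof.* Increase $T_m,\dots,T_1$ slightly, in this order, to make (3) strict. Give each value of $V_j$ an independent codeword with i.i.d. $\mathcal N(0,T_j-T_{j+1})$ entries. Send the sum of the selected codewords, or zero if the sum violates the power constraint. Each user decodes the layers successively, treats later layers as noise, and tests only the consistent values. By the usual packing argument, the error probability averaged over the codebooks vanishes, uniformly in the library realization. ∎

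## III. Lower Bound

An *allocation* is an array $y_{\ell,k}\ge0$, $\ell\in[N]$, $k\in[J]$, with $\sum_ky_{\ell,k}\le R_\ell$ and with $y_{\ell,k}=0$ for $\ell>N-k+1$. For an allocation, put $R_{\ell,k}=R_\ell-\sum_{i\le k}y_{\ell,i}$ and

$$m_k=\sum_\ell\binom{N-k+1}{\ell}y_{\ell,k},\qquad \rho_k=\sum_\ell\binom{N-k}{\ell-1}R_{\ell,k},\qquad S_k=\sum_{i\le k}\rho_i. \tag{4}$$

Note that $\rho_1\ge\dots\ge\rho_J$. The allocation is *admissible* if $m_1+\dots+m_k\le kM$ for all $k\in[J]$.

The *greedy allocation* spends a budget $M$ at each step on the most widely shared subfiles that remain. For $k=1,\dots,J$, and within each $k$ for $\ell=N-k+1,\dots,1$, it sets

$$y^*_{\ell,k}=\min\left\{R^*_{\ell,k-1},\ \frac{M-\sum_{\ell'>\ell}\binom{N-k+1}{\ell'}y^*_{\ell',k}}{\binom{N-k+1}{\ell}}\right\}. \tag{5}$$

A star marks the quantities of this allocation. They do not depend on the channel.

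**Example 1.** Let $N=K=3$, $R_1=R_2=R_3=1/4$ and $M=1/2$. The nonzero entries are $y^*_{3,1}=1/4$, $y^*_{2,1}=1/12$, $y^*_{2,2}=y^*_{1,2}=1/6$ and $y^*_{1,3}=1/12$. Hence $\boldsymbol\rho^*=(7/12,1/12,0)$, whereas $P_{LB}$ uses the rates $(1/2,0,0)$.

Four lemmas lead to the bound $P^*(M)\ge Q(\boldsymbol\rho^*)$. The first handles the channel by Bergmans' method [17].

**Lemma 1.** Consider codes with power $P$ and vanishing error, and a demand vector with $d_1,\dots,d_J$ distinct. Put $U_k=(Z_{[k]},W_{d_1},\dots,W_{d_k})$ and $\sigma_k=\frac1nI(U_k;Y_k|U_{k-1})$, with $U_0$ constant. Then $P\ge Q(\boldsymbol\sigma)$, and

$$\sigma_k\ge\tfrac1nH(W_{d_k}\mid Z_{[k]},W_{d_1},\dots,W_{d_{k-1}})-o(1).$$

*Proof.* Since $n\sigma_k\ge I(W_{d_k};Y_k|U_{k-1},Z_k)$, the second claim follows from Fano's inequality.

Let $t_0=P$, and define $t_k\ge0$ by $h(Y_k|U_k)=\frac n2\log 2\pi e(\nu_k+t_k)$. For $i<j$,

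$$h(Y_j|U_i)\le\tfrac n2\log2\pi e(\nu_j+t_i). \tag{6}$$

For $i=0$ this is the maximum entropy bound. For $i\ge1$ it follows from the conditional entropy power inequality,

$$2^{2h(Y_i|U_i)/n}\ge2^{2h(Y_j|U_i)/n}+2\pi e(\nu_i-\nu_j).$$

Taking $(i,j)=(k-1,k)$ in (6) gives

$$t_{k-1}\ge\nu_k(4^{\sigma_k}-1)+4^{\sigma_k}t_k. \tag{7}$$

Iterating (7) and using $t_J\ge0$ yields $P\ge Q(\boldsymbol\sigma)$. ∎

The second lemma is a form of Shearer's inequality [18].

**Lemma 2.** Let $Z$ be a function of the library, and let $\mathcal E,\mathcal F$ be disjoint families of subfiles.

(a) $I(Z;\mathcal E|\mathcal F)$ does not decrease when subfiles outside $\mathcal E$ are added to $\mathcal F$.

(b) If a random subfamily $\mathcal E'\subseteq\mathcal E$ contains each member of $\mathcal E$ with probability $p$, then

$$\mathbb E\,I(Z;\mathcal E'|\mathcal F)\le p\,I(Z;\mathcal E|\mathcal F),\qquad \mathbb E\,I(Z;\mathcal E\setminus\mathcal E'|\mathcal F,\mathcal E')\ge(1-p)\,I(Z;\mathcal E|\mathcal F). \tag{8}$$

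*Proof.* By independence, $I(Z;\mathcal E|\mathcal F)=H(\mathcal E)-H(\mathcal E|Z,\mathcal F)$, which gives (a). Expand $I(Z;\mathcal E|\mathcal F)$ by the chain rule in a fixed order, with one term per subfile. By (a), $I(Z;\mathcal E'|\mathcal F)$ is at most the sum of the terms that belong to $\mathcal E'$. Averaging gives the first inequality in (8), and the chain rule gives the second. ∎

The third lemma extracts an admissible allocation from any placement. Let $\pi$ be a uniformly random permutation of $[N]$.

**Lemma 3.** For every placement there is an admissible allocation such that

$$\tfrac1n\,\mathbb E_\pi H(W_{\pi_k}\mid Z_{[k]},W_{\pi_1},\dots,W_{\pi_{k-1}})=\rho_k,\qquad k\in[J].$$

*Proof.* For $\mathcal A\subset[N]$ and $v\notin\mathcal A$, define

$$\mathcal E_\ell(\mathcal A,v)=\{\overline W_{\mathcal S}:|\mathcal S|=\ell,\ v\in\mathcal S,\ \mathcal S\cap\mathcal A=\emptyset\},$$

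$$\mathcal F_\ell(\mathcal A,v)=\{\overline W_{\mathcal S}:\mathcal S\cap\mathcal A\ne\emptyset\}\cup\{\overline W_{\mathcal S}:v\in\mathcal S,\ |\mathcal S|<\ell\}.$$

Take $\mathcal A=\{\pi_1,\dots,\pi_{j-1}\}$ and $v=\pi_j$. As $(j,\ell)$ runs in lexicographic order, the families $\mathcal E_\ell(\mathcal A,v)$ partition the library, and $\mathcal F_\ell(\mathcal A,v)$ is the union of the earlier ones. For $k\in[J]$ and $j\le N-\ell+1$, put

$$a_\ell(k,j)=\frac{\mathbb E_\pi I\big(Z_{[k]};\mathcal E_\ell(\mathcal A,v)\mid\mathcal F_\ell(\mathcal A,v)\big)}{n\binom{N-j}{\ell-1}}\in[0,R_\ell]. \tag{9}$$

This is nondecreasing in $k$. We show that it is also nondecreasing in $j$.

Let $j\le N-\ell$, fix $(\mathcal A,v)$, and choose $u$ uniformly outside $\mathcal A\cup\{v\}$. Write $\mathcal E=\mathcal E_\ell(\mathcal A,v)$ and $\mathcal E'=\mathcal E\cap W_u$. Each member of $\mathcal E$ lies in $\mathcal E'$ with probability $p=(\ell-1)/(N-j)$. Moreover,

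$$\mathcal E_\ell(\mathcal A\cup\{u\},v)=\mathcal E\setminus\mathcal E',\qquad \mathcal F_\ell(\mathcal A\cup\{u\},v)\supseteq\mathcal F_\ell(\mathcal A,v)\cup\mathcal E'.$$

By Lemma 2, the numerator of (9) at $j+1$ is therefore at least $1-p$ times the numerator at $j$. Since $1-p=\binom{N-j-1}{\ell-1}/\binom{N-j}{\ell-1}$, we get $a_\ell(k,j+1)\ge a_\ell(k,j)$.

Now set $y_{\ell,k}=a_\ell(k,k)-a_\ell(k-1,k-1)$ for $\ell\le N-k+1$, with $a_\ell(0,0)=0$. The two monotonicity properties show that this is an allocation, and the chain rule gives the stated identity. They also give $a_\ell(k,j)\ge\sum_{i\le\min\{j,k\}}y_{\ell,i}$. Hence

$$kM\ge\tfrac1nH(Z_{[k]})=\sum_\ell\sum_{j=1}^{N-\ell+1}\binom{N-j}{\ell-1}a_\ell(k,j)\ge\sum_{i\le k}\sum_\ell y_{\ell,i}\sum_{j\ge i}\binom{N-j}{\ell-1}=\sum_{i\le k}m_i. \tag{10}$$

Thus the allocation is admissible. ∎

The last lemma shows that the greedy allocation minimizes all the partial sums at once.

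**Lemma 4.** Every admissible allocation satisfies $S_k\ge S_k^*$ for all $k\in[J]$. If $\rho_k^*>0$, then moreover

$$S_k\ge S_k^*+\tfrac1N\,(kM-m_1-\dots-m_k). \tag{11}$$

*Proof.* For any allocation, write

$$B_{\ell,i}=\binom{N-i+1}{\ell}R_{\ell,i-1},\qquad m_{\ell,i}=\binom{N-i+1}{\ell}y_{\ell,i},\qquad p_i(\ell)=\min\Big\{1,\frac{\ell}{N-i+1}\Big\}.$$

Then $0\le m_{\ell,i}\le B_{\ell,i}$, and

$$\rho_i=\sum_\ell p_i(\ell)(B_{\ell,i}-m_{\ell,i}),\qquad B_{\ell,i+1}=(1-p_i(\ell))(B_{\ell,i}-m_{\ell,i}). \tag{12}$$

Let $\ell_i$ be the largest $\ell\le N-i+1$ with $R^*_{\ell,i}>0$. Set $\ell_i=0$ if there is none, that is, if $\rho_i^*=0$. Then $\ell_1\ge\ell_2\ge\cdots$. By (5), we have $m^*_{\ell,i}=B^*_{\ell,i}$ for $\ell>\ell_i$ and $m^*_{\ell,i}=0$ for $\ell<\ell_i$. Also $m_i^*=M$ whenever $\ell_i\ge1$.

Fix $k$. Starting from $f_{k+1}\equiv0$ and $\lambda_{k+1}=0$, define for $i=k,\dots,1$ and $0\le\ell\le N$

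$$g_i(\ell)=1-(1-p_i(\ell))(1-f_{i+1}(\ell)),\qquad\lambda_i=g_i(\ell_i),\qquad f_i(\ell)=\min\{g_i(\ell),\lambda_i\}.$$

By induction, $f_i$ and $g_i$ are nondecreasing, take values in $[0,1]$, and vanish at $0$. For $i<k$,

$$\lambda_i\ge f_{i+1}(\ell_i)\ge f_{i+1}(\ell_{i+1})=\lambda_{i+1}.$$

By (12), every allocation satisfies

$$\rho_i+\lambda_im_i+\sum_\ell f_{i+1}(\ell)B_{\ell,i+1}=\sum_\ell\big[g_i(\ell)(B_{\ell,i}-m_{\ell,i})+\lambda_im_{\ell,i}\big]\ge\sum_\ell f_i(\ell)B_{\ell,i}. \tag{13}$$

The greedy allocation gives equality, because $g_i(\ell)\ge\lambda_i$ for $\ell\ge\ell_i$ and $g_i(\ell)\le\lambda_i$ for $\ell\le\ell_i$. It also has $\lambda_im_i^*=\lambda_iM$ for every $i$.

Sum (13) over $i\le k$, and note that $B_{\ell,1}$ is the same for all allocations. This gives

$$S_k-S_k^*\ge\sum_{i\le k}\lambda_i(M-m_i)=\sum_{i\le k}(\lambda_i-\lambda_{i+1})(iM-m_1-\dots-m_i).$$

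For an admissible allocation every term on the right is nonnegative. If $\rho^*_k>0$, the last coefficient is $\lambda_k=p_k(\ell_k)\ge1/N$, which gives (11). ∎

**Theorem 1.** For all $N$, $K$, subfile rates, channel gains and $M\ge0$, and with arbitrary placement,

$$P^*(M)\ge P_G(M):=Q(\boldsymbol\rho^*)=\sum_{k=1}^{J}\frac{2^{2\rho_k^*}-1}{h_k^2}\prod_{j<k}2^{2\rho_j^*}, \tag{14}$$

where $\boldsymbol\rho^*$ is given by (4) and (5).

*Proof.* For each $\pi$, apply Lemma 1 to a demand vector with $d_k=\pi_k$ for $k\le J$. By convexity,

$$P\ge\mathbb E_\pi Q(\boldsymbol\sigma(\pi))\ge Q(\mathbb E_\pi\boldsymbol\sigma(\pi)).$$

By Lemmas 1, 3 and 4, the $k$th partial sum of $\mathbb E_\pi\boldsymbol\sigma(\pi)$ is at least $S_k-o(1)\ge S_k^*-o(1)$. Let $n\to\infty$ and use (2). ∎

**Remark 1.** We always have $P_G\ge P_{LB}$. Indeed, (4) gives $S_k^*\ge\sum_{j\le k}(r_j-m_j^*)\ge\sum_{j\le k}(r_j-M)$. Since $S_k^*$ is nondecreasing and $r_j$ is nonincreasing, it follows that $S_k^*\ge\sum_{j\le k}(r_j-M)^+$. In particular, the coded scheme of [1] is optimal among all schemes wherever it meets $P_{LB}$.

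If $R_N<M<R_{\rm lib}$, then $\rho_1^*>0$ and $\rho_1^*=R-\sum_\ell\frac\ell Nm^*_{\ell,1}>R-M$. Hence $P_G>P_{LB}$ on this whole range when $h_1^2<h_2^2$.

**Remark 2.** For independent files, $\rho_k^*=\big(R-M\sum_{i=1}^k\frac1{N-i+1}\big)^+$.

The argument also shows that uncoded placement has a cost.

**Corollary 1.** If $J\ge2$ and $\rho_2^*>0$, every power achievable with uncoded placement is at least

$$P_G(M)+w_2\,4^{S_2^*}\big(4^{M/N^2}-1\big).$$

*Proof.* Under uncoded placement, $na_\ell(2,j)$ is the average number of bits of a subfile in $L_\ell$ that are stored in $Z_{[2]}$. It does not depend on $j$. The first two relations in (10) then give

$$2M\ge\sum_\ell\binom N\ell(y_{\ell,1}+y_{\ell,2})\ge m_1+\frac N{N-1}m_2.$$

Since $m_1\le M$, we obtain $m_1+m_2\le2M-M/N$. Now use (11) with $k=2$ in the proof of Theorem 1. ∎

## IV. Coded Placement and Layered Piggyback Coding

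The greedy allocation also specifies a scheme. User $k$ stores parities that it can resolve after decoding the layers of the weaker users. It then knows the data that are piggybacked on its own layer for the stronger users. We begin with an example.

**Example 2.** Continue Example 1, and let $\overline W^{(k)}_{\mathcal S}$ be a piece of $\overline W_{\mathcal S}$ of rate $y^*_{|\mathcal S|,k}$, with different pieces disjoint.

- User 1 stores $\overline W_{123}$, $\overline W^{(1)}_{12}$, $\overline W^{(1)}_{13}$ and $\overline W^{(1)}_{23}$.
- User 2 stores $\overline W^{(2)}_{12}\oplus\overline W^{(2)}_{13}\oplus\overline W^{(2)}_{23}$, $\overline W^{(2)}_1\oplus\overline W^{(2)}_2$ and $\overline W^{(2)}_2\oplus\overline W^{(2)}_3$.
- User 3 stores $\overline W^{(3)}_1\oplus\overline W^{(3)}_2\oplus\overline W^{(3)}_3$ and the first $5/6$ of each sum held by user 2.

Let $\mathbf d=(1,2,3)$. Layer 1 carries $(\overline W_1,\overline W^{(2)}_{12},\overline W^{(2)}_{13})$, of rate $7/12$, together with $Z_1$. From this layer and its cache, user 2 recovers every second piece. Layer 2 carries $\overline W_2^{(3)}$, of rate $1/12$, together with $(\overline W^{(2)}_3,\overline W^{(2)}_{23})$, which user 2 now knows. User 3 decodes both layers and obtains $\overline W^{(3)}_3$ from its cache.

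### A. Proposed Scheme

Let $\kappa$ be the first $k$ with $\rho_k^*=0$, or $\kappa=J$ if there is none. Then $m_k^*=M$ for $k<\kappa$. For $k<\kappa$, define the *piggyback rate*

$$e_k=\frac{m^*_{k+1}}{M}\sum_\ell\left[\binom{N-k+1}{\ell}-\binom{N-K+1}{\ell}\right]y^*_{\ell,k}. \tag{15}$$

If $M=0$, nothing is cached and $e_k=0$.

**1) Placement Phase.** Split each subfile in $L_\ell$ into pieces $1,\dots,\kappa+1$, of rates $y^*_{\ell,1},\dots,y^*_{\ell,\kappa}$ and $R^*_{\ell,\kappa}$. Regard the subfiles as strings over $\mathbb F_{2^N}$. A *block* of $L_\ell$ is the vector of the $\binom N\ell$ symbols found at one position in its subfiles.

The *$k$-parities* of a block are its product with a $\binom{N-k+1}{\ell}\times\binom N\ell$ Vandermonde matrix with distinct nodes. Any $k-1$ distinct files miss exactly $\binom{N-k+1}{\ell}$ symbols of the block. The $k$-parities and the symbols in those files therefore determine the block.

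- User $k\le\kappa$ stores the $k$-parities of all blocks in piece $k$. This takes rate $m_k^*$.
- If $\kappa\ge2$, user $\kappa$ also stores the $(\kappa-1)$-parities of a fraction $1-m^*_\kappa/M$ of the blocks in piece $\kappa-1$ of each sublibrary. This takes rate $M-m_\kappa^*$.
- Every user $k>\kappa$ stores a copy of $Z_\kappa$.

**2) Delivery Phase.** Choose distinct $\pi_1,\dots,\pi_J$ successively. Take $\pi_k=d_k$ if this index is unused, and any unused index otherwise. Then $d_u\in\{\pi_1,\dots,\pi_{\min\{u,J\}}\}$ for every user $u$. Let $\mathcal N_k=W_{\pi_k}\setminus\bigcup_{i<k}W_{\pi_i}$.

For $k\le\kappa$, layer $k$ carries $V_k=(V_k^r,V_k^c)$, defined as follows.

- $V_k^c$ consists of pieces $k+1,\dots,\kappa+1$ of the subfiles in $\mathcal N_k$. Its rate is $\rho_k^*$.
- For $k<\kappa$, $V_k^r$ consists of piece $k$ of every subfile that lies in none of $W_{\pi_1},\dots,W_{\pi_{k-1}}$ and in at least one of $W_{d_{k+1}},\dots,W_{d_K}$. Its rate is at most the sum over $\ell$ in (15). The message $V^r_\kappa$ is empty.

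User $u$ decodes $V_1,\dots,V_v$, where $v=\min\{u,\kappa\}$.

### B. Achievable Transmit Power

**Theorem 2.** For all parameters, $P^*(M)\le\hat T_1$, where $\hat T_\kappa=\nu_\kappa(4^{\rho^*_\kappa}-1)$ and, for $k<\kappa$,

$$\hat T_k=\max\Big\{4^{\rho_k^*}(\nu_k+\hat T_{k+1})-\nu_k,\ \ 4^{\rho_k^*+e_k}(\nu_{k+1}+\hat T_{k+1})-\nu_{k+1}\Big\}.$$

*Proof.* The messages $V^c_1,\dots,V^c_{k-1}$ contain piece $k$ of the files $W_{\pi_1},\dots,W_{\pi_{k-1}}$. A user who has decoded them can resolve every block of piece $k$ whose $k$-parities it stores.

In particular, before decoding layer $v$, user $u$ knows piece $v$ of the whole library, and hence $V_v^r$. At most $2^{n\rho_v^*}$ values of $V_v$ remain.

For $k<v$, at most $2^{n(\rho_k^*+e_k)}$ values of $V_k$ remain. If $k<\kappa-1$, this holds because $m^*_{k+1}=M$. If $k=\kappa-1$, the copied parities reveal all but a fraction $m^*_\kappa/M$ of $V_k^r$.

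The right side of (3) does not decrease when the noise variance decreases. Proposition 1 therefore applies with the powers $\hat T_k$.

It remains to check that user $u$ obtains each subfile of $W_{d_u}$. Such a subfile lies in some $\mathcal N_j$ with $j\le\min\{u,J\}$. For $i\le\min\{j,v\}$, its piece $i$ is in $V_i^r$ if $i<v$, and is resolved from the cache if $i=v$. If $j\le v$, its other pieces are in $V_j^c$. If $j>v$, then $v=\kappa<J$, so $\rho^*_\kappa=0$. The subfile is shared by at most $N-\kappa+1$ files, so its piece $\kappa+1$ is empty. ∎

To compare the two bounds, let $T_{J+1}=0$ and $T_k=4^{\rho_k^*}(\nu_k+T_{k+1})-\nu_k$, so that $T_1=P_G(M)$. For $k<J$, the *spare rate* that layer $k$ offers to user $k+1$ is

$$\Delta_k=\frac12\log\frac{\nu_{k+1}+T_k}{\nu_{k+1}+T_{k+1}}-\rho_k^*=C\left(\frac{(1-4^{-\rho_k^*})(\nu_k-\nu_{k+1})}{\nu_{k+1}+T_{k+1}}\right). \tag{16}$$

**Theorem 3.**

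(a) If $e_k\le\Delta_k$ for all $k<\kappa$, then $P^*(M)=P_G(M)$.

(b) Conversely, if $h_1^2<\dots<h_J^2$ and $P^*(M)=P_G(M)$, then $e_k\le(K-k)\Delta_k$ for every $k<J$ with $\rho^*_{k+1}>0$.

*Proof.* Under the hypothesis of (a), backward induction shows that the first term attains each maximum in Theorem 2. Thus $\hat T_k=T_k$ for all $k\le\kappa$, and Theorem 1 gives equality. Part (b) is proved in Appendix A. ∎

**Corollary 2.** Let $N$, $K$ and the subfile rates be arbitrary.

(a) $P^*(M)=P_G(M)$ for every $M\ge0$, provided that

$$\frac{h_{k+1}^2}{h_k^2}\ge1+(N-k)\,4^{(J-k)r_k},\qquad k=1,\dots,J-1. \tag{17}$$

(b) If $h_1^2<\dots<h_J^2$, there is an $M_0>0$, depending on the library and the gains, such that $P^*(M)=P_G(M)$ for $0\le M\le M_0$.

*Proof.* Fix $k<\kappa$ and put $\Sigma=\rho^*_{k+1}+\dots+\rho^*_J$. Since $\nu_j\le\nu_{k+1}$ for $j>k$, we have $\nu_{k+1}+T_{k+1}\le\nu_{k+1}4^\Sigma$. Hence $e_k\le\Delta_k$ holds whenever

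$$\frac{h_{k+1}^2}{h_k^2}\ge1+\frac{1-4^{-e_k}}{1-4^{-\rho_k^*}}\,4^{e_k+\Sigma}. \tag{18}$$

By (15), $e_k\le m^*_{k+1}$. Using (12) and $\binom{N-k}{\ell}\le(N-k)\binom{N-k}{\ell-1}$, we get

$$e_k+\Sigma\le\sum_\ell B^*_{\ell,k+1}\le(N-k)\rho_k^*.$$

Since $1-z^a\le a(1-z)$ for $a\ge1$ and $z\in[0,1]$, the fraction on the right of (18) is at most $N-k$.

The bracket in (15) equals $\sum_{j=k}^{K-1}\binom{N-j}{\ell-1}$. Therefore

$$e_k\le(K-k)e_k',\qquad\text{where}\quad e_k':=\sum_\ell\binom{N-k}{\ell-1}y^*_{\ell,k}\le r_k-\rho_k^*. \tag{19}$$

As $\Sigma\le(K-k)\rho_k^*$, this gives $e_k+\Sigma\le(K-k)r_k$. Together, the two estimates give $e_k+\Sigma\le(J-k)r_k$, which proves (a).

For (b), only indices with $r_k>0$ can satisfy $k<\kappa$. For these, $e_k\le M$ and $\rho_k^*\ge r_k-kM$, so the right side of (18) tends to 1 as $M\to0$. ∎

**Remark 3.** If $M\ge R_{\rm lib}/2$, then $\kappa\le2$, and only the gap between the two weakest users enters the condition. Some separation is needed in general. If $M>0$ and $\rho_2^*>0$, then $e_1>0$, while $\Delta_1\to0$ as $h_2^2/h_1^2\to1$. Theorem 3(b) then rules out equality for distinct gains with this ratio close to 1.

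## V. Two Users with Arbitrary Gains

Let $K=2$ and $N\ge2$. When the gains are close, it can pay for both users to mix uncoded symbols with parities. Choose $x_k\ge0$ and $s_{\ell,k}\in[0,R_\ell]$ such that

$$x_k\le\sum_\ell\binom{N-1}{\ell-1}s_{\ell,k},\qquad x_k+\sum_\ell\binom{N-1}{\ell}s_{\ell,k}\le M,\qquad k=1,2, \tag{20}$$

and put

$$\delta(s)=\sum_{\ell=1}^{N-1}\binom{N-2}{\ell-1}(R_\ell-s_{\ell,1}-s_{\ell,2})^+.$$

**1) Placement Phase.** In $L_\ell$, user 1 takes the blocks in the first $ns_{\ell,1}$ bits of the subfiles, and user 2 takes those in the last $ns_{\ell,2}$ bits. Choose $\theta_k\in[0,1]$ with $x_k=\theta_k\sum_\ell\binom{N-1}{\ell-1}s_{\ell,k}$. In each sublibrary, user $k$ stores the first fraction $\theta_k$ of its blocks uncoded, and stores the 2-parities of the others. By Pascal's rule and (20), this fits in its cache.

**2) Delivery Phase.** For a given demand, let

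$$n\alpha_k=H(W_{d_k}|Z_k),\qquad n\beta_k=H(W_{d_k}|Z_1,Z_2,W_{d_{3-k}}).$$

Then $\alpha_k\le R-x_k$. Also $\beta_k\le\delta(s)$, since one file resolves every block taken by either user.

Identify caches and files with the spaces of linear forms in the library symbols that they determine. Let $\mathsf A_k=Z_k+W_{d_k}$ and $\mathsf I=\mathsf A_1\cap\mathsf A_2$, and let $\mathsf B_k$ be a complement of $\mathsf I+Z_k$ in $\mathsf A_k$. By the modular law, $\mathsf I+Z_k=\mathsf A_k\cap(\mathsf A_{3-k}+Z_k)$, so $\mathsf B_k$ has rate $\beta_k$. Layer 1 carries the values of the forms in $\mathsf I+\mathsf B_1$, and layer 2 carries those in $\mathsf B_2$.

**Theorem 4.** For $K=2$, every $N\ge2$, and all subfile rates, channel gains and cache sizes, with arbitrary placement,

$$P^*(M)=\min_{x,s}\ \max\Big\{Q\big(R-x_1,\delta(s)\big),\ \ \nu_2\big(4^{R-x_2+\delta(s)}-1\big)\Big\}, \tag{21}$$

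where the minimum is over $x_k\ge0$ and $s_{\ell,k}\in[0,R_\ell]$ satisfying (20).

*Proof.* Given its cache, user 1 has at most $2^{n\alpha_1}$ candidates for layer 1. User 2 has at most $2^{n(\alpha_2-\beta_2+\beta_1)}$ candidates for layer 1, and $2^{n\beta_2}$ for layer 2. Proposition 1 applies with

$$T_2=\nu_2(4^{\beta_2}-1),\qquad T_1=\max\big\{Q(\alpha_1,\beta_2),\ \nu_2(4^{\alpha_2+\beta_1}-1)\big\}.$$

User $k$ then knows $\mathsf I+\mathsf B_k+Z_k=\mathsf A_k$, which contains its file. The power $T_1$ is at most the maximum in (21), so (21) is achievable. The converse is proved in Appendix B. ∎

## VI. Numerical Results

Take the library of Example 1, with $R=1$ and $R_{\rm lib}=7/4$, and let $(h_1^2,h_2^2,h_3^2)=(1,5,25)$. The table lists $e_k$ and $\Delta_k$ for $k<\kappa$. Theorem 3(a) applies in every row, so the last column is the optimal power.

| $M$ | $\boldsymbol\rho^*$ | $e_k$ | $\Delta_k$ | $P_{LB}$ of [1] | $P^*=P_G$ |
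|---|---|---|---|---|---|
| 1/4 | (3/4, 1/4, 0) | 0.25, 0.25 | 0.75, 0.56 | 2.063 | 2.063 |
| 1/2 | (7/12, 1/12, 0) | 0.50, 0.06 | 0.79, 0.26 | 1.000 | 1.300 |
| 3/4 | (5/12, 0, 0) | 0.58 | 0.73 | 0.414 | 0.782 |
| 1 | (1/4, 0, 0) | 0.50 | 0.56 | 0 | 0.414 |
| 5/4 | (1/6, 0, 0) | 0.31 | 0.43 | 0 | 0.260 |

For this library, the coded scheme of [1] is defined only for $M\le1/4$. The chosen gains do not satisfy (17), so the condition of Theorem 3(a) can hold with much less separation than that simple sufficient condition requires.

## VII. Conclusions

For the correlated library of [1], one greedy allocation minimizes the sequential converse over all placements and for all channel gains. It gives an explicit lower bound on the transmit power, and it also specifies a coded placement. The resulting scheme is optimal at every cache size when the gains are sufficiently separated, and at small cache sizes when they are distinct. For two users, the trade-off is determined for all gains.

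For three or more users with close gains, the bounds need not meet. In that regime, other orderings of the users impose constraints that Theorem 1 does not use, as in [4] and Appendix A, and the exact trade-off remains open.

## Appendix A: Proof of Theorem 3(b)

Take codes with vanishing error whose powers tend to $P_G(M)$. Pass to a subsequence along which the finitely many bounded quantities $\sigma_j(\pi)$, $t_j(\pi)$ and $a_\ell(i,j)$ converge. We use the same symbols for their limits.

All inequalities in the proof of Theorem 1 become equalities. Strict convexity and strict monotonicity of $Q$ give $\boldsymbol\sigma(\pi)=\boldsymbol\rho=\boldsymbol\rho^*$ for every $\pi$. By (7), $t_j(\pi)\ge T_{j+1}$. A strict inequality would give $t_0>T_1$, so $t_j(\pi)=T_{j+1}$ for all $j$.

Suppose $\rho_{k+1}^*>0$. Then (11) applies at every $i\le k+1$, and it forces $m_i=M$ for these $i$. Given the earlier steps, the greedy step is the unique minimizer of $\rho_i$ with budget $M$, because $p_i(\ell)$ is strictly increasing for $\ell\le N-i+1$. By induction, $y_{\ell,i}=y^*_{\ell,i}$ for $i\le k+1$.

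Equality also holds throughout (10) for these indices. Thus, for $i\le k+1$,

$$\tfrac1nH(Z_{[i]})\to iM,\qquad a_\ell(i,j)=R_\ell-R^*_{\ell,\min\{i,j\}}. \tag{22}$$

The first relation gives $I(Z_{k+1};Z_{[k]})=o(n)$. The second gives $a_\ell(k+1,j)=a_\ell(k,j)$ for $j\le k$. By the chain rule,

$$\mathbb E_\pi I(Z_{k+1};Z_{[k]},W_{\pi_1},\dots,W_{\pi_k})=o(n). \tag{23}$$

Now exchange the order of users $k$ and $k+1$. The output $Y_k$ can be simulated from $Y_{k+1}$, so Fano's inequality gives

$$I(U_{k+1};Y_{k+1}|U_{k-1})\ge H(W_{\pi_{k+1}}|U_{k-1},Z_{k+1})+H(W_{\pi_k}|U_{k-1},Z_k,Z_{k+1},W_{\pi_{k+1}})-o(n).$$

Average over $\pi$ and divide by $n$. In each term on the right, $\pi_k$ and $\pi_{k+1}$ may be interchanged. By (23) and (22), the first term tends to

$$\sum_\ell\binom{N-k}{\ell-1}R^*_{\ell,k-1}=\rho_k^*+e_k'.$$

The second term tends to $\rho^*_{k+1}$. By (6), the left side is asymptotically at most

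$$\frac12\log\frac{\nu_{k+1}+T_k}{\nu_{k+1}+T_{k+2}}=\rho_k^*+\Delta_k+\rho^*_{k+1}.$$

Hence $e_k'\le\Delta_k$, and (19) completes the proof. ∎

## Appendix B: Converse of Theorem 4

Let $(d,d')$ be a uniformly random pair of distinct demands. For a given code, put

$$x_k=\tfrac1n\mathbb E\,I(Z_k;W_d),\qquad D=\tfrac1n\mathbb E\,H(W_{d'}|Z_{[2]},W_d).$$

Lemma 1 and convexity give $P\ge Q(R-x_1,D)-o(1)$. Since $Y_1$ can be simulated from $Y_2$, Fano's inequality also gives

$$nC(P/\nu_2)\ge I(\mathbf W;Y_2)\ge H(W_{d'}|Z_2)+H(W_d|Z_{[2]},W_{d'})-o(n).$$

On averaging, $P\ge\nu_2(4^{R-x_2+D}-1)-o(1)$.

Let $\mathcal P$ be the polytope of arrays $s$, with $s_{\ell,k}\in[0,R_\ell]$, that satisfy (20) for these $x_1,x_2$. It suffices to find $s\in\mathcal P$ with $\delta(s)\le D$. Now $\delta(s)=\max_{\tau\in[0,1]^{N-1}}\phi(\tau,s)$, where

$$\phi(\tau,s)=\sum_{\ell<N}\tau_\ell\binom{N-2}{\ell-1}(R_\ell-s_{\ell,1}-s_{\ell,2}).$$

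This function is affine in each argument. By the minimax theorem, it is enough to find, for each $\tau$, some $s\in\mathcal P$ with $\phi(\tau,s)\le D$.

Fix $\tau$ and put $\omega_\ell=\tau_\ell\,\ell/(N-1)$. Order the sublibraries with $L_N$ first and the others by nondecreasing $\omega_\ell$. Let $\mathcal G_\ell$ be the union of those that precede $L_\ell$. For $\ell<N$, define

$$c_\ell(Z)=\tfrac1n\mathbb E\,I(Z;L_\ell\setminus W_d\mid W_d,\mathcal G_\ell),\qquad s_{\ell,k}=c_\ell(Z_k)\Big/\binom{N-1}{\ell}\in[0,R_\ell],$$

and set $s_{N,k}=R_N$.

*The array $s$ lies in $\mathcal P$.* By the chain rule, $x_k+\sum_{\ell<N}c_\ell(Z_k)=H(Z_k)/n\le M$. This is the second constraint in (20). Each subfile of $L_\ell$ lies in $W_d$ with probability $\ell/N$, so Lemma 2 gives

$$\mathbb E\,I(Z_k;L_\ell\cap W_d|\mathcal G_\ell)\le\frac\ell NI(Z_k;L_\ell|\mathcal G_\ell)\le\frac{\ell}{N-\ell}\,nc_\ell(Z_k)=n\binom{N-1}{\ell-1}s_{\ell,k}.$$

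Expand $I(Z_k;W_d)$ along the ordered sublibraries and apply Lemma 2(a). The term of $L_N$ is at most $nR_N$, and the other terms are bounded on average by the display above. This gives the first constraint in (20).

*The array $s$ satisfies $\phi(\tau,s)\le D$.* Given $d$, each subfile of $L_\ell\setminus W_d$ lies in $W_{d'}$ with probability $\ell/(N-1)$. The chain rule, $\tau_\ell\in[0,1]$ and Lemma 2(b) give

$$D\ge\sum_{\ell<N}\frac{\tau_\ell}n\,\mathbb E\,H\big((L_\ell\cap W_{d'})\setminus W_d\mid Z_{[2]},W_d,\mathcal G_\ell\big)\ge\sum_{\ell<N}\Big[\tau_\ell\binom{N-2}{\ell-1}R_\ell-\omega_\ell c_\ell(Z_{[2]})\Big].$$

In the chosen order, the sum of the terms $c_{\ell'}(Z)$ from $L_\ell$ onward equals $\frac1n\mathbb E\,H(Z|W_d,\mathcal G_\ell)$. The weights $\omega_\ell$ are nonnegative and nondecreasing in that order, so $\sum_\ell\omega_\ell c_\ell(Z)$ is a nonnegative combination of these conditional entropies. It is therefore subadditive in $Z$:

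$$\sum_{\ell<N}\omega_\ell c_\ell(Z_{[2]})\le\sum_{\ell<N}\omega_\ell\big(c_\ell(Z_1)+c_\ell(Z_2)\big)=\sum_{\ell<N}\tau_\ell\binom{N-2}{\ell-1}(s_{\ell,1}+s_{\ell,2}).$$

Hence $D\ge\phi(\tau,s)$. Letting $n\to\infty$ proves the converse. ∎

## References

[1] Q. Yang, P. Hassanzadeh, D. Gündüz, and E. Erkip, "Centralized caching and delivery of correlated contents over Gaussian broadcast channels," *IEEE Trans. Commun.*, vol. 68, no. 1, 2020. Theorem numbers refer to arXiv:1906.09970.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[3] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," *Entropy*, vol. 20, 2018.

[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563.

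[5] Q. Yang and D. Gündüz, "Centralized coded caching of correlated contents," arXiv:1711.03798.

[6] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Rate-memory trade-off for caching and delivery of correlated sources," arXiv:1806.07333.

[7] K. Wan, D. Tuninetti, M. Ji, and G. Caire, "On coded caching with correlated files," arXiv:1901.05732.

[8] S. Saeedi Bidokhti, M. Wigger, and R. Timo, "Noisy broadcast networks with receiver caching," arXiv:1605.02317.

[9] S. Saeedi Bidokhti, M. Wigger, and A. Yener, "Benefits of cache assignment on degraded broadcast channels," arXiv:1702.08044.

[10] M. Mohammadi Amiri and D. Gündüz, "Caching and coded delivery over Gaussian broadcast channels for energy efficiency," arXiv:1712.03433.

[11] H. Joudeh, E. Lampiris, P. Elia, and G. Caire, "Fundamental limits of wireless caching under mixed cacheable and uncacheable traffic," arXiv:2002.07691.

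[12] M. Salman and M. K. Varanasi, "The exact capacity-memory tradeoff for caching with uncoded prefetching in the two-receiver Gaussian broadcast channel," in *Proc. IEEE ISIT*, 2019.

[13] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Benefits of coded placement for networks with heterogeneous cache sizes," arXiv:1811.04067.

[14] H. Sun and S. A. Jafar, "On the capacity of computation broadcast," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[15] D. Cao, D. Zhang, P. Chen, N. Liu, W. Kang, and D. Gündüz, "Coded caching with heterogeneous cache sizes and link qualities: The two-user case," arXiv:1802.02706.

[16] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[17] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, 1974.

[18] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.
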